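\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\BB}{\mathcal B}
\newcommand{\MM}{\mathcal M}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Prediction-Optimal Calibration Is Decided at the Boundary:\\
A Sharp Theory for Mat\'ern Kernels on the Cube, With or Without Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An imperfect computer model is turned into a predictor by choosing its calibration parameters and adding a kernel estimate of its discrepancy. We determine which parameters minimize the predictive mean squared error in large samples. The setting is a uniform random design on $[0,1]^d$, a fixed Mat\'ern kernel of any real Sobolev order $m>d/2$, and a system and model of smoothness $m+1$. Earlier work proposed minimizing the RKHS norm of the discrepancy. We prove that the optimal parameters instead minimize, in the limit, the rate at which the squared norm falls when a thin boundary layer is removed from the cube. This criterion is the same for all noise levels with $\sigma^2/n\to0$, including exact data. It comes from a first-order formula for the error of kernel ridge regression that remains valid down to interpolation at random points. Calibration in the RKHS norm or the $L_2$ norm can be worse, by a power of $n$, than ignoring the computer model. We also give a consistent estimator of the optimal parameters.
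\end{abstract}

\section{Introduction}

Computer models stand in for physical experiments that are too slow or costly to repeat, and their unknown inputs are tuned against the available measurements. Suppose that a physical system $\zeta$ on $\Omega=[0,1]^d$ is observed as
\begin{equation}
Y_i=\zeta(X_i)+\varepsilon_i,\qquad i=1,\dots,n.
\end{equation}
The $X_i$ are independent and uniform on $\Omega$. The errors are independent of each other and of the design, with mean zero and variance $\sigma^2\ge0$. A computer model $\eta(x,\theta)$ depends on calibration parameters $\theta\in\Theta$, and no value of $\theta$ reproduces the system. Following \cite{KO}, one predicts $\zeta$ by $\eta(\cdot,\theta)$ plus a kernel estimate of the discrepancy $\delta_\theta=\zeta-\eta(\cdot,\theta)$.

Dai and Chien \cite{DC} asked which $\theta$ makes this prediction most accurate. They proposed minimizing the norm of $\delta_\theta$ in the reproducing kernel Hilbert space (RKHS) $\HH(\Omega)$ of the kernel. Their argument, like a heuristic in \cite{TW18}, minimizes a bound on the error.

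We compute the error itself. For a Mat\'ern kernel of order $m$ and discrepancies of smoothness $m+1$, it depends on $\theta$, to first order, only through $\BB(\delta_\theta)$, where
\begin{equation}\label{eq:shape}
\BB(\delta)=\lim_{t\downarrow0}\frac{\|\delta\|^2_{\HH(\Omega)}-\|\delta\|^2_{\HH(\Omega_t)}}{t},\qquad \Omega_t=[t,1-t]^d .
\end{equation}
This derivative is an integral over the boundary of the cube. It governs both smoothing of noisy data and interpolation of exact data, so one calibration is asymptotically optimal for both.

\subsection{Comparison with existing work}

The usual calibration targets minimize the $L_2$ norm of the discrepancy \cite{TW15,WSL}, its RKHS norm \cite{DC}, or a Sobolev norm \cite{ZW}. Under suitable conditions the RKHS minimizer is also the limit of the Kennedy--O'Hagan estimator \cite{TW16,TWW}. Our work departs from these in three ways.
\begin{itemize}
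\item The criterion. It is derived from the actual risk. It is not a squared norm, since it vanishes on every smooth discrepancy that is its own minimal-norm extension.
\item The analysis. Improved rates \cite{TWW} and limiting ratios of prediction errors \cite{ZX} are known when the discrepancy is in the range of the kernel's integral operator. That assumption hides boundary conditions \cite{KSW} and forces $\BB=0$. We assume smoothness only.
\item The conclusion. A computer model can reduce the RKHS norm, which is the condition for improvement in \cite[Theorem 3.6]{DC}, and still worsen the rate of prediction.
\end{itemize}

Boundary bias is classical for smoothing splines \cite{RR,Ut}, as is its repair by parametric terms \cite{ES}. Surface spline interpolation has $L_2$ order $m+1/2$ on smooth domains \cite{Jo}. The exponent in our risk formula is therefore expected. What we add is the exact dependence on the discrepancy for every real $m$, on a domain with edges, and in the regime where the random gaps of the design matter to first order.

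Shape derivatives and related identities for fractional Laplacians on smooth domains appear in \cite{DFW,RS}. Our proofs borrow the translation method of \cite{Sa} and the half-space factorization used in \cite{Gr}.

Section \ref{sec:def} defines the problem and the boundary criterion. Section \ref{sec:main} states the results. Section \ref{sec:alg} gives an estimator, Section \ref{sec:ex} treats an example from \cite{DC}, and Section \ref{sec:end} concludes. Proofs are in the appendix.

\section{Prediction-oriented calibration}\label{sec:def}

\subsection{The predictor and its risk}

Fix real numbers $m>d/2$ and $\kappa>0$. Put $\ip{\xi}=(\kappa^2+|\xi|^2)^{1/2}$. Let $H^s$ be the Sobolev space on $\R^d$ with norm $\|g\|_s^2=\int\ip{\xi}^{2s}|\widehat g(\xi)|^2d\xi$, the Fourier transform being unitary. The reproducing kernel of $H^m$ is the Mat\'ern kernel
\[
K(x,x')=(2\pi)^{-d}\int e^{i(x-x')\cdot\xi}\ip{\xi}^{-2m}d\xi .
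\]
On a closed set $U$, its RKHS has norm $\|\delta\|_{\HH(U)}=\min\{\|g\|_m:g=\delta\text{ on }U\}$. We write $\HH=\HH(\Omega)$, and $\|\cdot\|_U$ for the $L_2(U)$ norm.

\begin{assumption}\label{as}
The set $\Theta\subset\R^p$ is compact. The functions $\zeta$ and $\eta(\cdot,\theta)$ extend to elements of $H^{m+1}$, continuously in $\theta$. No $\delta_\theta$ vanishes identically on $\Omega$.
\end{assumption}

The predictor of \cite{DC} is
\[
\widehat\zeta_{\theta,\lambda}=\eta(\cdot,\theta)+\underset{g\in\HH}{\arg\min}\Big\{\frac1n\sum_{i=1}^n[Y_i-\eta(X_i,\theta)-g(X_i)]^2+\lambda\|g\|_\HH^2\Big\}.
\]
The correction is the minimal-norm interpolant when $\lambda=0$, and is zero when $\lambda=\infty$. The risk is
\begin{equation}\label{eq:risk}
R_n(\theta,\lambda)=\E\|\widehat\zeta_{\theta,\lambda}-\zeta\|_\Omega^2=b_n(\delta_\theta,\lambda)+\sigma^2v_n(\lambda).
\end{equation}
Here $b_n(\delta,\lambda)$ is the mean squared error of the fit to the exact values $\delta(X_i)$, averaged over the design. The second term does not involve $\theta$ and is zero when $\sigma=0$.

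Every $\theta$ explains the data equally well once its discrepancy is added. We therefore call $\theta$ optimal if it minimizes \eqref{eq:risk}. The analysis in \cite{DC} in effect replaces $\delta_\theta$ by the least favorable function of the same RKHS norm, whereas \eqref{eq:risk} is evaluated at the actual system.

\subsection{Definition of boundary calibration}

Let $\delta\in H^{m+1}$, and let $u$ be the function of least $H^m$ norm that equals $\delta$ on $\Omega$. For $x$ inside a face of the cube with outward normal $\nu$, set
\begin{equation}\label{eq:Lambda}
\Lambda\delta(x)=\Gamma(m+1)\lim_{t\downarrow0}t^{-m}(\delta-u)(x+t\nu).
\end{equation}
This measures how quickly the kernel's extrapolation of $\delta$ separates from a smooth continuation.

\begin{proposition}\label{pr:shape}
For $\delta\in H^{m+1}$, the limit \eqref{eq:Lambda} exists locally in $L_2$ on each open face. The limit \eqref{eq:shape} also exists, and
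\[
\BB(\delta)=\int_{\partial\Omega}(\Lambda\delta)^2\le C\|\delta\|_{m+1}^2 .
\]
Moreover, $\BB>0$ on an open dense subset of $H^{m+1}$.
\end{proposition}

When $d=1$, the integral is a sum over the two endpoints. The set of \emph{boundary calibrations} is
\[
\Theta_\partial=\underset{\theta\in\Theta}{\arg\min}\ \BB(\delta_\theta).
\]
It depends on neither $n$ nor $\sigma$.

\section{Main results}\label{sec:main}

We first treat a single function and then apply the result to calibration. The resolution of the fit is
\[
h=\max\{\lambda^{1/(2m)},\,n^{-1/d}\}.
\]

\subsection{Sharp risk theory for nonparametric regression}

\begin{theorem}\label{th:finite}
There is a constant $C=C(m,d,\kappa)$ such that, for all $n\ge1$, $\lambda\in[0,1]$ and $\delta\in H^{m+1}$,
\[
b_n(\delta,\lambda)\le Ch^{2m+1}\|\delta\|^2_{m+1}.
\]
\end{theorem}

\begin{theorem}\label{th:sharp}
There are numbers $\beta_n(\lambda)$, not depending on $\delta$, such that as $n\to\infty$ along any sequence $0\le\lambda=\lambda_n\to0$,
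\begin{equation}\label{eq:sharp}
b_n(\delta,\lambda)=h^{2m+1}\{\beta_n(\lambda)\,\BB(\delta)+o(1)\},
\end{equation}
uniformly for $\delta$ in compact subsets of $H^{m+1}$. For small $h$, they lie between two positive constants. In addition:
\begin{enumerate}
\item[(i)] If $\lambda=tn^{-2m/d}$ with $t\ge0$ fixed, then $\beta_n(\lambda)$ converges to a number $\beta(t)>0$ depending only on $t$, $m$ and $d$.
\item[(ii)] If $n\lambda^{d/(2m)}/\log n\to\infty$, then $\beta_n(\lambda)\to\beta_\infty=\{2m\sin(\pi/(2m))\}^{-1}$.
\end{enumerate}
\end{theorem}

Three comments are in order. First, (i) with $t=0$ gives the first-order error of kriging from random points. In this regime the design cannot be replaced by its distribution, but its effect is confined to one scalar. Second, no logarithm appears. The worst-case $L_2$ error over an RKHS ball does lose a logarithm at random points \cite{KS}, because the function can be placed in the largest gap. Third, edges and corners contribute nothing at this order.

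\subsection{Optimal calibration and prediction}

\begin{theorem}\label{th:opt}
Suppose that Assumption \ref{as} holds and that $\sigma=\sigma_n\ge0$ satisfies $\sigma_n^2/n\to0$. If $(\theta_n,\lambda_n)$ minimizes $R_n$ over $\Theta\times[0,\infty]$, then
\[
\dist(\theta_n,\Theta_\partial)\to0 .
\]
The same holds if $\lambda_n\to0$ is prescribed and $\theta_n$ minimizes $b_n(\delta_\theta,\lambda_n)$.
\end{theorem}

For fixed $\sigma>0$ let $R_n^*(\theta)=\min_\lambda R_n(\theta,\lambda)$, and for $\sigma=0$ let $R_n^*(\theta)=R_n(\theta,0)$. Put
\[
\gamma=\frac d{2m+d+1},\qquad V=(2\pi)^{-d}\int_{\R^d}\frac{d\xi}{(1+|\xi|^{2m})^2}.
\]

\begin{corollary}\label{co:risk}
Under Assumption \ref{as}, for each $\theta\in\Theta$,
\[
R_n^*(\theta)=
\begin{cases}
\{\beta(0)\BB(\delta_\theta)+o(1)\}\,n^{-(2m+1)/d},&\sigma=0,\\[6pt]
\Big\{\Big(\dfrac{\beta_\infty\BB(\delta_\theta)}{\gamma}\Big)^{\gamma}+o(1)\Big\}\Big(\dfrac{V\sigma^2}{(1-\gamma)n}\Big)^{1-\gamma},&\sigma>0\text{ fixed}.
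\end{cases}
\]
\end{corollary}

\subsection{When the computer model improves prediction}

Prediction without a computer model is the case $\eta\equiv0$. Suppose $\BB(\zeta)>0$. By Corollary \ref{co:risk}, using $\eta(\cdot,\theta)$ multiplies the risk, in the limit, by $\BB(\delta_\theta)/\BB(\zeta)$ for exact data, and by the power $\gamma$ of this ratio for fixed noise. In both cases, some fixed calibration gives a first-order improvement if and only if
\[
\min_{\theta\in\Theta}\BB(\delta_\theta)<\BB(\zeta).
\]

\subsection{Comparison with existing frequentist calibration methods}

Let $\theta^{\HH}$ minimize $\|\delta_\theta\|_\HH$, and let $\theta^{L_2}$ minimize $\|\delta_\theta\|_\Omega$. Both can fail even for a model that is linear in one parameter.

\begin{theorem}\label{th:harm}
Let $\eta(x,\theta)=\theta\psi(x)$ and $\Theta=[-1,1]$, where $\psi\in H^{m+1}$ and $\BB(\psi)>0$. There is an infinitely differentiable $\zeta$ satisfying Assumption \ref{as} with $\min_\theta\|\delta_\theta\|_\HH<\|\zeta\|_\HH$ and $\Theta_\partial=\{0\}$, such that for $\theta\in\{\theta^\HH,\theta^{L_2}\}$,
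\begin{align*}
R_n^*(\theta)&\asymp n^{-(2m+1)/d},&R_n^*(0)&=O(n^{-4m/d})&&(\sigma=0),\\
R_n^*(\theta)&\asymp n^{-(2m+1)/(2m+d+1)},&R_n^*(0)&=O(n^{-4m/(4m+d)})&&(\sigma>0\text{ fixed}).
\end{align*}
\end{theorem}

Here $\theta=0$ switches the computer model off. Since $4m>2m+1$, both norm calibrations lose a power of $n$ against that choice.

\section{An algorithm}\label{sec:alg}

Boundary calibration can be estimated by the plug-in device of \cite{TW15}.
\begin{enumerate}
\item Fit $\widetilde\zeta$ to the data by kernel ridge regression, using the Mat\'ern kernel of order $m+1$ and a penalty $\widetilde\lambda$.
\item Choose $\widehat\theta$ to minimize $\BB(\widetilde\zeta-\eta(\cdot,\theta))$ over $\Theta$.
\item Predict with $\widehat\zeta_{\widehat\theta,\lambda}$.
\end{enumerate}
Step 2 involves only known functions. By Theorem \ref{th:sharp}, its objective is proportional to their limiting rescaled kriging error on dense synthetic designs.

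\begin{proposition}\label{pr:alg}
Suppose that Assumption \ref{as} holds, $\widetilde\lambda\to0$, and $(1+\sigma_n^2)/(n\widetilde\lambda^2)\to0$. Then $\dist(\widehat\theta,\Theta_\partial)\to0$ in probability.

Suppose also that $\Theta_\partial=\{\theta^\partial\}$, and that $\theta\mapsto\eta(\cdot,\theta)\in H^{m+1}$ extends smoothly to a neighborhood of $\theta^\partial$. Then, for any deterministic $\lambda=\lambda_n\to0$,
\[
\|\widehat\zeta_{\widehat\theta,\lambda}-\widehat\zeta_{\theta^\partial,\lambda}\|_\Omega^2=o_P(h^{2m+1}).
\]
\end{proposition}

When $\BB(\delta_{\theta^\partial})>0$, this difference is negligible relative to the risk at $\theta^\partial$.

\section{An example}\label{sec:ex}

The falling ball of \cite[Example 5.3]{DC} has $d=1$, $m=2$, $\kappa=1$ and
\[
\zeta(x)=8-5\log\frac{\cosh(c_0+\sqrt2x)}{\cosh c_0},\qquad \eta(x,\theta)=8+\theta_1x-\tfrac12\theta_2x^2,
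\]
where $\tanh c_0=\sqrt{0.02}$. The minimal extension solves $(1-\partial)^2u=0$ on $x<0$ and $(1+\partial)^2u=0$ on $x>1$. Hence
\begin{align*}
\Lambda\delta_\theta(0)&=(1-\partial)^2\delta_\theta(0)=-7.8+2\theta_1+\theta_2,\\
\Lambda\delta_\theta(1)&=(1+\partial)^2\delta_\theta(1)\approx-19.05-3\theta_1+3.5\theta_2 .
\end{align*}
Both vanish at exactly one point, $\theta^\partial\approx(0.82,6.15)$. Let $\Theta$ be any compact set with this point in its interior.

At $\theta^\partial$, the derivative $\delta'$ is convex, with endpoint values near $-1.82$ and $-1.14$. Since $\delta(0)=0$, both $\delta'$ and $\delta$ are negative on $(0,1]$. Integrating the minimal extensions gives
\[
\ip{f,g}_\HH=\int_0^1(1+\partial)^2f\,(1+\partial)^2g+4f(0)g(0)+4f'(0)g'(0).
\]
Thus $\int_0^1x\delta<0$, and
\[
\ip{\delta,x}_\HH=3\delta'(1)+2\delta'(0)+\int_0^1\{(3+2x)\delta'+(2+x)\delta\}<0 .
\]
Neither norm is stationary at $\theta^\partial$, so $\BB>0$ at both $\theta^\HH$ and $\theta^{L_2}$. Corollary \ref{co:risk} and Section \ref{ap:alg} give the following risks.
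\begin{center}
\begin{tabular}{lcc}
\hline
Calibration & $\sigma=0$ & $\sigma>0$ fixed\\
\hline
$L_2$ norm or RKHS norm & $\asymp n^{-5}$ & $\asymp n^{-5/6}$\\
Boundary & $O(n^{-7})$ & $O(n^{-7/8})$\\
\hline
\end{tabular}
\end{center}
The table compares the target values of $\theta$, without estimation error.

\section{Concluding remarks and discussions}\label{sec:end}

For smooth systems and a fixed Mat\'ern kernel, a computer model helps prediction to first order by removing what the kernel extrapolates badly at the boundary. The resulting parameters need not be physically meaningful: in Section \ref{sec:ex} the true initial velocity is $-1$. Our identification of the optimum is asymptotic, and we give no rate for the remainder in \eqref{eq:sharp}. Nonuniform designs and data-driven kernels are not covered.

\appendix
\section{Proofs of technical results}

Section \ref{ap:main} proves the results of Sections \ref{sec:def} and \ref{sec:main}, and Section \ref{ap:alg} those of Sections \ref{sec:alg} and \ref{sec:ex}. They use five lemmas, proved independently of them in Section \ref{ap:key}. Positive constants $C,c$ never depend on $n$ or $\lambda$. We begin with notation.

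\paragraph{Pairs.}
Let $A=(\kappa^2-\Delta)^m$, and let $\ip{\cdot,\cdot}$ be the $L_2$ duality. Cutoffs $\chi$ are smooth and bounded with all derivatives. The commutator $[A^b,\chi]$ has order $2mb-1$.

Let $U$ be $\Omega$ or an isometric copy of $U_k=[0,\infty)^k\times\R^{d-k}$. A distribution in $H^{-m}$ supported in $U$ annihilates every $v\in H^m$ that vanishes on $U$. For $U_k$, this follows by translating $v$ slightly; for $\Omega$, use a partition of unity.

Call $(\mu,w)\in H^{-m}\times H^m$ a \emph{$U$-pair} with \emph{source} $f$ if
\[
\supp\mu\subset U,\qquad w=0\text{ on }U,\qquad f=\mu+Aw\in H^{1-m}.
\]
This decomposition is orthogonal in $H^{-m}$, and each $f\in H^{1-m}$ has exactly one. Also, $(\chi\mu,\chi w)$ is a pair with source $\chi f+[A,\chi]w$, for any such set that agrees with $U$ on $\supp\chi$. Let $\MM$ be the space of first members of $\Omega$-pairs. The pair of $\delta\in H^{m+1}$ is $(\mu,w)=(Au,\delta-u)$, with source $A\delta$.

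We use two seminorms on $H^{-m}$, the first possibly infinite:
\begin{align*}
[\mu]^2&=\limsup_{t\downarrow0}t^{-1}D_t(\mu),\qquad D_t(\mu)=\sum_{i=1}^d\|\mu-\mu(\cdot+te_i)\|_{-m}^2,\\
J_h(\mu)^2&=\min_{g\in L_2(\Omega)}\{\|\mu-g\|_{-m}^2+h^{2m}\|g\|_0^2\}=\sup_{v\ne0}\frac{\ip{\mu,v}^2}{\|v\|_m^2+h^{-2m}\|v\|_\Omega^2}.
\end{align*}
Here $g$ is extended by zero, and the last equality is Hilbert space duality. The seminorm $[\cdot]$ vanishes on $H^{1-m}$. Commuting $\chi$ with $A^{-1/2}$ therefore gives
\begin{equation}\label{eq:mult}
[\chi\mu]\le(\sup|\chi|)\,[\mu].
\end{equation}

\paragraph{Layers.}
Write $x=(x_1,x')$, and consider the face $F=\Omega\cap\{x_1=0\}$. Let $\Xi(x_1)=(x_1)_+^{-m}/\Gamma(1-m)$ be the $m$th derivative of the unit step. It is a homogeneous distribution of degree $-m$, supported in $[0,\infty)$. A \emph{layer} is
\[
S_a=a(x')\rho(x_1)\Xi(x_1),
\]
where $a$ is smooth with compact support in the open face, and $\rho$ is a cutoff of small support that equals one near $0$. Changing $\rho$ changes $S_a$ by a smooth function supported in $\Omega$. Layers on other faces are defined by symmetry. For $d=1$, $a$ is a number.

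\paragraph{The design.}
Put $\omega=1/(n\lambda)$ and $q(v)=\|v\|_m^2+\omega\sum_iv(X_i)^2$. When $\lambda=0$, restrict $q$ to functions that vanish on the design and drop the sum. Define $G\mu$ by $q(G\mu,v)=\ip{\mu,v}$ for all $v$ in the domain of $q$. Then $\|G\mu\|_m\le\|\mu\|_{-m}$. The error of the fit to $\delta$ minimizes $\|u-r\|_m^2+\omega\sum_i r(X_i)^2$ over $r$, so
\[
b_n(\delta,\lambda)=\E\|G\mu\|_\Omega^2,\qquad\mu=Au .
\]

For a dyadic cube $Q\subset\Omega$ of side $\ell$, let $Q^*$ be its concentric triple. Let $\chi_Q\in[0,1]$ be a rescaled fixed cutoff, equal to one on $Q$ and supported in $Q^*$. Let $|v|_{m,Q^*}$ be the Sobolev--Slobodeckij seminorm, and put
\[
q_Q(v)=|v|_{m,Q^*}^2+\omega\sum_{X_i\in Q^*}v(X_i)^2 .
\]
For cubes of a common side, bounded overlap gives $\sum_Qq_Q(v)\le Cq(v)$. Together with the Poincar\'e inequality, it also gives
\begin{equation}\label{eq:overlap}
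\Big\|\sum_Q\psi_Q\Big\|_m^2+\ell^{-2m}\Big\|\sum_Q\psi_Q\Big\|_0^2\le C\sum_Q\|\psi_Q\|_m^2\qquad(\supp\psi_Q\subset Q^*).
\end{equation}

Every $v$ is uniformly within $C\ell^{m-d/2}|v|_{m,Q^*}$ on $Q^*$ of a polynomial of degree less than $m$, by \cite{DS} and Sobolev embedding. Divide $Q$ into $k_0^d$ equal cells, with $k_0=k_0(m,d)$ a large even integer. By Markov's polynomial inequality, the values at any one point from each cell control such a polynomial on $Q^*$.

Call $Q$ \emph{filled} if each cell holds at least a quarter of its expected number of design points. Averaging over these points, and using $\lambda\le\ell^{2m}$, gives
\begin{equation}\label{eq:local}
\ell^{-2m}\|v\|_{Q^*}^2+q(\chi_Qv)\le Cq_Q(v)\qquad(Q\text{ filled},\ \ell\ge h).
\end{equation}
A cube fails to be filled with probability at most $Ce^{-cn\ell^d}$. If all cubes of side $\ell\ge h$ are filled, then
\begin{equation}\label{eq:P}
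\|v\|_\Omega^2\le C\ell^{2m}q(v).
\end{equation}
Finally, Sobolev embedding on cubes of side $h\le1$ gives
\begin{equation}\label{eq:sup}
\sup_\Omega v^2\le Ch^{-d}(\|v\|_\Omega^2+h^{2m}\|v\|_m^2).
\end{equation}

\subsection{Proofs for Sections \ref{sec:def} and \ref{sec:main}}\label{ap:main}

\subsubsection{The shape derivative: Proposition \ref{pr:shape}}

Lemmas \ref{le:smooth} and \ref{le:layers} give the existence of $\Lambda\delta$ and its bound. Let $N_t$ be the subspace of $H^{-m}$ of distributions supported in $\Omega_t$. The minimal extension from $\Omega_t$ is $A^{-1}$ applied to the projection of $\mu$ on $N_t$. The numerator of \eqref{eq:shape} is therefore $\dist(\mu,N_t)^2$.

By Lemmas \ref{le:smooth}(ii) and \ref{le:layers}(ii), it suffices to treat a sum of layers $S=\sum_FS_{a_F}$. We may take their supports to be disjoint. Let $Z_F$ be $S_{a_F}$ minus its inward translate by $t$. For small $t$ the translate lies in $N_t$.

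By Lemma \ref{le:layers}(i), $\|Z_F\|_{-m}^2=t\int a_F^2+o(t)$, and the projection of $Z_F$ on $N_t$ has norm $o(\sqrt t)$. The inner product of two different $Z_F$ is $O(t^2)$, because $K$ is smooth off the diagonal. Hence
\[
\dist(S,N_t)^2=t\sum_F\int a_F^2+o(t),
\]
as required. Layers belong to $\MM$, so the continuous seminorm $\BB^{1/2}$ is not identically zero. This proves the last assertion. \qed

\subsubsection{The upper bound: Theorem \ref{th:finite}}

Combine Lemma \ref{le:random} with Lemma \ref{le:smooth}(i). \qed

\subsubsection{The sharp formula: Theorem \ref{th:sharp}}

Put
\[
W(\mu,\mu')=h^{-2m-1}\,\E\int_\Omega G\mu\,G\mu',\qquad W(\mu)=W(\mu,\mu).
\]
Write $\approx$ for equality up to $O(h^c)$. Such errors below are uniform over bounded sets of test functions. By Lemma \ref{le:random},
\begin{equation}\label{eq:W}
W(\mu)\le CJ_h(\mu)^2/h .
\end{equation}
In particular, changing the cutoff $\rho$ of a layer changes $W$ by $O(h^{m-1/2})$.

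Take a dyadic $\ell\asymp h\log^2(1/h)$. All cubes of side $\ell$ are filled, except with probability smaller than every power of $h$. The exceptional event can be ignored because $\|G\mu\|_m\le\|\mu\|_{-m}$.

\paragraph{Step 1: One constant governs all layers.}
Lemma \ref{le:local} has two consequences for $\mu,\mu'\in\MM$.
\begin{enumerate}
\item[(a)] $W(\chi\mu,\mu')\approx W(\mu,\chi\mu')$. Thus $W(\mu,\mu')\approx0$ if the supports are disjoint.
\item[(b)] Let $\Phi$ be an isometry with $\Phi(\Omega\cap O)=\Omega\cap\Phi(O)$ for a neighborhood $O$ of the supports. Then $W(\mu\circ\Phi^{-1},\mu'\circ\Phi^{-1})\approx W(\mu,\mu')$.
\end{enumerate}
For (b), couple two designs by a measure-preserving bijection of $\Omega$ that agrees with $\Phi$ on $\Omega\cap O$.

Put the origin of $x'$ at the center of $F$. Fix $a_0\ge0$ supported in $|x'|<1/20$, with $\int a_0^2=1$, and define
\[
\beta_n(\lambda)=W(S_{a_0}).
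\]
This is bounded by \eqref{eq:W} and Lemma \ref{le:smooth}. Let $a_1$ equal one on $|x'|\le1/5$ and vanish for $|x'|\ge1/4$, and put $L(a)=W(S_a,S_{a_1})$.

Suppose that $a$ is supported in $|x'|<1/20$. By (a), $W(S_a)\approx L(a^2)$. By (a) and (b), $L(a^2(\cdot-y))\approx L(a^2)$ for $|y|\le1/20$. Averaging over $y$ in two ways gives
\begin{equation}\label{eq:layer}
W(S_a)\approx L(a^2*a_0^2)\approx L(a_0^2)\int a^2\approx\beta_n(\lambda)\int a^2 .
\end{equation}
For $d=1$, the conclusion is immediate by linearity.

Property (b) transfers \eqref{eq:layer} to layers of small support on any open face. A partition $\sum_j\chi_j(x')^2=1$ and (a) remove the restriction on the support. Different faces do not interact, again by (a). Therefore
\[
W\Big(\sum_FS_{a_F}\Big)\approx\beta_n(\lambda)\sum_F\int a_F^2 .
\]

\paragraph{Step 2: General discrepancies.}
Take the sum of layers $S$ from Lemma \ref{le:layers}(ii). By \eqref{eq:W} and Lemma \ref{le:smooth}(ii), $\limsup W(\mu-S)\le C\epsilon^2$. Since $W^{1/2}$ is a seminorm, letting $\epsilon\to0$ proves \eqref{eq:sharp}. Theorem \ref{th:finite} gives equicontinuity in $\delta$, and hence uniformity on compact sets.

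\paragraph{Step 3: The constant is bounded below.}
Let $S=S_{a_0}$ and $r=GS$. Choose $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\ip{\Xi(x_1),\psi}=1$. For $z$ in a grid of spacing $h$ on $F$, put $\psi_z=h^m\psi((\cdot-z)/h)$. Homogeneity gives $\ip{S,\psi_z}=h^d\{a_0(z)+O(h)\}$.

Keep the grid points with $a_0(z)\ge c$; their number is of order $h^{1-d}$. If $h=\lambda^{1/(2m)}$, let $v$ be the sum of these $\psi_z$. Otherwise $h=n^{-1/d}$, and we sum only those whose support misses the design. Each does so with probability at least $c$.

In both cases $\E\ip{S,v}\ge ch$, and $\E q(v)\le Ch$ by \eqref{eq:overlap}. Since $\ip{S,v}=q(r,v)$, we get $\E q(r)\ge ch$. Now use $q(r)=\ip{S,r}$ and $J_{\epsilon h}(S)^2\le C\epsilon h$:
\[
\{\E q(r)\}^2\le C\epsilon h\,\{\E q(r)+(\epsilon h)^{-2m}\E\|r\|_\Omega^2\}.
\]
A small fixed $\epsilon$ yields $\E\|r\|_\Omega^2\ge ch^{2m+1}$.

\paragraph{Step 4: Proof of (i).}
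We first show that the sample size can be randomized. Hold $\omega$ and a layer $S$ fixed. Let $q_k$ and $r_k$ be the form and the solution for the first $k$ points, and put $\Gamma_k=q_k(r_k)$. Then
\[
2\ip{S,v}-q_k(v)=\Gamma_k-q_k(v-r_k).
\]
Taking $v=r_{k'}$ with $k'>k$ gives $q_k(r_{k'}-r_k)\le\Gamma_k-\Gamma_{k'}$.

Next take $v=(1-\chi_Q)r_k$, where $Q$ is the cube of side $\ell$ containing $X_{k+1}$. As $v(X_{k+1})=0$, this gives $\Gamma_k-\Gamma_{k+1}\le q_k(\chi_Qr_k)$. The cube $Q$ is uniform and independent of $r_k$. By \eqref{eq:local} and \eqref{eq:P}, it follows that $\E(\Gamma_k-\Gamma_{k+1})\le C\ell^{d+1}$ for $k\asymp n$. Hence
\[
\E\|r_k-r_n\|_\Omega^2\le Cn^{2/3}\ell^{2m+d+1}=O(h^{2m+1+c})\qquad(|k-n|\le n^{2/3}).
\]
Replacing $n$ by a Poisson variable of mean $n$ thus changes $W(S)$ by $O(h^c)$.

Let $n\le n'\le2n$ and $s=(n/n')^{1/d}$, and let $\Phi$ be dilation by $s$ about the center of $F$. Passing from $n$ to $n'$ multiplies $h$ by $s$ and $\omega$ by $s^{d-2m}$. The two Poisson designs can be coupled so that $\Phi$ maps one onto the other near $\supp S_{a_0}$. Also, $S'=s^{-m}S_{a_0}\circ\Phi^{-1}$ is a layer whose squared amplitude integrates to $s^{d-1}$.

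Lemma \ref{le:local} now gives
\[
\E\|G'S'\|_\Omega^2=s^{2m+d}\,\E\|GS_{a_0}\|_\Omega^2+O(h^{2m+1+c}).
\]
By \eqref{eq:layer}, the values of $\beta_n$ and $\beta_{n'}$ differ by $O(n^{-c})$. These errors are summable over dyadic $n$, so $\beta_n$ converges. Lemma \ref{le:local}, with $\Phi$ the identity and a different $\kappa$, shows that the limit does not depend on $\kappa$.

\paragraph{Step 5: Proof of (ii).}
Now $h^{2m}=\lambda$. Let $S=S_{a_0}$, and define $\bar r$ like $r=GS$, but with the form $\bar q(v)=\|v\|_m^2+\lambda^{-1}\|v\|_\Omega^2$. Except with probability smaller than every power of $1/n$, \eqref{eq:P} holds with $\ell\asymp h$, so that $\bar q\le Cq$. Moreover,
\[
q(r-\bar r,v)=\lambda^{-1}\Big\{\int_\Omega\bar rv-\frac1n\sum_i(\bar rv)(X_i)\Big\}.
\]
By independence and \eqref{eq:sup}, this functional has expected squared dual $\bar q$-norm at most $C\|\bar r\|_\Omega^2/(\lambda nh^d)$. Hence $\E\|r-\bar r\|_\Omega^2=o(h^{2m+1})$.

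As a function of $\lambda$, $J_h(S)^2$ is concave with derivative $\lambda^{-2}\|\bar r\|_\Omega^2$. By monotonicity of this derivative, it suffices to prove
\begin{equation}\label{eq:const}
J_h(S)^2\sim h/\sin(\pi/(2m)).
\end{equation}

We may replace $\Omega$ by $U_1$ in the definition of $J_h(S)$. This can only decrease the minimum. Conversely, let $g$ be the half-space minimizer and $v=A^{-1}(S-g)$, so that $g=\lambda^{-1}v\mathbf 1_{U_1}$. The family $v/\sqrt h$ is bounded in $H^m$. Its weak limits vanish on $U_1$ and are orthogonal to all functions that vanish there, so they are zero.

Take $0\le\chi\le1$, equal to one near $\supp S$ and compactly supported where $\Omega$ agrees with $U_1$. The operator $[A^{-1/2},\chi]:H^{-m}\to L_2$ is compact, so
\[
\|S-\chi g\|_{-m}=\|\chi Av\|_{-m}\le\|v\|_m+o(\sqrt h).
\]
Thus $\chi g\in L_2(\Omega)$ attains the half-space minimum up to $o(h)$.

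In the notation of Lemma \ref{le:layers}, we may next replace $S$ by $\mu_{a_0}$. Their difference is in $H^{1-m}$, and costs $o(h)$ by the mollification in Lemma \ref{le:smooth}. Write $g=A_+z$. For each tangential frequency, we must then minimize
\[
\|e^{-\alpha x_1}\mathbf 1_{x_1>0}-z\|_0^2+\lambda\int(\alpha^2+y^2)^m|\widehat z(y)|^2dy
\]
over $z$ supported in $[0,\infty)$.

Let $B$ be the outer function in the lower half-plane with $|B(y)|^2=1+\lambda(\alpha^2+y^2)^m$. Then $B\widehat z$ ranges over the Hardy space. The reproducing property at $-i\alpha$ shows that the minimum is $(1-|B(-i\alpha)|^{-2})/(2\alpha)$. Poisson's formula gives $\log|B(-i\alpha)|^2=I(h\alpha)$, where
\[
\frac{I(\epsilon)}\epsilon=\frac1\pi\int_\R\frac{\log\{1+(\epsilon^2+y^2)^m\}}{\epsilon^2+y^2}\,dy\ \longrightarrow\ \frac1\pi\int_\R\frac{\log(1+|y|^{2m})}{y^2}\,dy=\frac2{\sin(\pi/(2m))}
\]
as $\epsilon\to0$. For all $\epsilon$, the integrand is at most $C\min\{|y|^{-2(1-m)_+},|y|^{-3/2}\}$, which is integrable. Integration against $|\widehat a_0(\xi')|^2$ and dominated convergence prove \eqref{eq:const}. \qed

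\subsubsection{The optimal calibration: Theorem \ref{th:opt} and Corollary \ref{co:risk}}

Define operators on $\HH$ by $\ip{Tf,g}_\HH=\int_\Omega fg$ and $\ip{\widehat Tf,g}_\HH=n^{-1}\sum_i(fg)(X_i)$. Then $\E\|\widehat T-T\|^2\le C/n$. The error of the fit to $\delta$ is $\lambda(\widehat T+\lambda)^{-1}\delta$, and
\[
v_n(\lambda)=n^{-1}\E\tr\{T\widehat T(\widehat T+\lambda)^{-2}\}\le C/(n\lambda).
\]
In particular, $v_n$ is nonincreasing. With Theorem \ref{th:finite}, the bound shows that $\min R_n\to0$ when $\sigma_n^2/n\to0$.

For $\lambda\ge\lambda_0>0$, the error converges uniformly to $\lambda(T+\lambda)^{-1}\delta$. The $L_2$ norm of this limit is at least $\lambda_0\|\delta\|_\Omega/(\lambda_0+\|T\|)$. Since $\min_\theta\|\delta_\theta\|_\Omega>0$, an optimal $\lambda_n$ tends to zero.

The minimal risk is finite, so $\theta_n$ minimizes $b_n(\delta_\theta,\lambda_n)$. After division by $h^{2m+1}\beta_n(\lambda_n)$, this function converges to $\BB(\delta_\theta)$ uniformly on $\Theta$. Theorem \ref{th:opt} follows.

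The case $\sigma=0$ of the corollary is Theorem \ref{th:sharp}(i). For $\sigma>0$, first let $\lambda\to0$ with $\lambda\ge\lambda_*=n^{-2m/(2m+d)}$. Put
\[
P=T(T+\lambda)^{-1},\qquad Z=(T+\lambda)^{-1/2}(\widehat T-T)(T+\lambda)^{-1/2}.
\]
By \eqref{eq:sup}, $Z$ is an average of independent centered operators of Hilbert--Schmidt norm at most $Ch^{-d}\le Cn^{1/2-c}$. Hoeffding's inequality in Hilbert space \cite{Pi} gives $\|Z\|\le n^{-c/2}$, except with probability smaller than every power of $1/n$. On this event,
\[
\tr\{T\widehat T(\widehat T+\lambda)^{-2}\}=\tr\{P(I+Z)^{-1}(P+Z)(I+Z)^{-1}\}=\tr P^2+o(\tr P).
\]
By Widom's theorem \cite{Wi}, the number of eigenvalues of $T$ above $t$ is asymptotic to $(2\pi)^{-d}\operatorname{vol}\{\xi:\ip{\xi}^{-2m}>t\}$ as $t\to0$. Hence $\tr P=O(h^{-d})$ and
\begin{equation}\label{eq:var}
v_n(\lambda)\sim V/(nh^d).
\end{equation}
It remains to minimize $\beta_\infty\BB(\delta_\theta)h^{2m+1}+V\sigma^2/(nh^d)$ over $h$, which gives the stated formula. Values $\lambda<\lambda_*$ cannot be optimal, since their variance is at least $cn^{-2m/(2m+d)}$. \qed

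\subsubsection{Failure of norm calibration: Theorem \ref{th:harm}}

Let $\zeta=A^{-1}g$, where $g\neq0$ is smooth and supported in the interior of $\Omega$. Then $\zeta$ is its own minimal extension, so $\Lambda\zeta=0$ and $\BB(\delta_\theta)=\theta^2\BB(\psi)$. As $\int g\zeta>0$, Assumption \ref{as} holds.

Let $g$ approach $\psi\mathbf 1_\Omega$ in $L_2$. Then
\[
\ip{\zeta,\psi}_\HH=\int g\psi\to\|\psi\|_\Omega^2>0,\qquad \int_\Omega\zeta\psi\to\|\psi\mathbf 1_\Omega\|_{-m}^2>0 .
\]
Fix $g$ for which both quantities are positive. Then $\theta^\HH$ and $\theta^{L_2}$ are nonzero, and Corollary \ref{co:risk} gives their risks.

On the other hand, $J_h(g)\le h^m\|g\|_0$, so $b_n(\zeta,\lambda)\le Ch^{4m}$ by Lemma \ref{le:random}. Take $\lambda=0$ when $\sigma=0$. When $\sigma>0$, take $h=n^{-1/(4m+d)}$ and use \eqref{eq:var}. \qed

\subsection{Proofs for Sections \ref{sec:alg} and \ref{sec:ex}}\label{ap:alg}

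\paragraph{Proposition \ref{pr:alg}.}
Use $T$ and $\widehat T$ for the RKHS of order $m+1$ on $\Omega$. In that space,
\[
\|\widetilde\zeta-\zeta\|\le\|\widetilde\lambda(T+\widetilde\lambda)^{-1}\zeta\|+O_P\{(1+\sigma_n)/(\sqrt n\,\widetilde\lambda)\}.
\]
The first term tends to zero because $T$ is injective. By Proposition \ref{pr:shape}, $\BB^{1/2}$ is a continuous seminorm on this space. The objective therefore converges uniformly in $\theta$, which proves consistency.

Let $r_\theta$ be the error of the fit to $\delta_\theta$. The two predictors differ by $r_{\theta^\partial}-r_{\widehat\theta}$. By linearity and Theorem \ref{th:finite}, each $\theta$-derivative of $r_\theta$ has mean square $O(h^{2m+1})$ near $\theta^\partial$. Sobolev embedding in $\theta$ shows that $r_\theta$ has Lipschitz constant $O_P(h^{m+1/2})$ there. Consistency completes the proof. \qed

\paragraph{The example.}
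When $d=1$ and $m=2$, the jumps of $u''$ at the endpoints are $\pm\Lambda\delta$. At $\theta^\partial$ they vanish, so $\mu=Au$ is a finite measure on $\Omega$. By \eqref{eq:sup}, $J_h(\mu)^2\le Ch^3$, and Lemma \ref{le:random} gives $b_n\le Ch^7$. Take $h=1/n$ for exact data and $h=n^{-1/8}$ for fixed noise. \qed

\subsection{Key lemmas}\label{ap:key}

\begin{lemma}[Smoothing]\label{le:smooth}
(i) An $\Omega$-pair with source $f$ satisfies $[\mu]\le C\|f\|_{1-m}$, and $J_h(\mu)^2\le Ch\|f\|_{1-m}^2$ for $h\le1$.

(ii) If $\mu\in H^{-m}$ is supported in $\Omega$, then $\limsup_{h\to0}J_h(\mu)^2/h\le C[\mu]^2$. This holds even if $g$ is restricted to $L_2(\Omega_h)$ in the definition of $J_h$.
\end{lemma}

\begin{proof}
Consider first a $U_k$-pair and $y\in U_k$. Both $w$ and $w(\cdot+y)$ vanish on $U_k$, so
\begin{equation}\label{eq:trans}
\Psi(y):=\|w-w(\cdot+y)\|_m^2=2\ip{f,w-w(\cdot+y)}\le2|y|\,\|f\|_{1-m}\|w\|_m .
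\end{equation}
Since $\mu=f-Aw$, it follows that $D_t(\mu)\le Ct\|f\|_{1-m}^2$, and that
\begin{equation}\label{eq:flux}
[\mu]^2=-2\sum_{i\le k}\ip{f,\partial_iw}.
\end{equation}
The terms with $i>k$ vanish because $\Psi(\pm te_i)\ge0$.

For the cube, take a partition of unity indexed by the vertices, with the function $\chi$ for the origin supported in $\{\max_ix_i\le2/3\}$. It turns an $\Omega$-pair into $2^d$ orthant pairs.

Let $\varphi\in C_c^\infty((1,2)^d)$ have integral one, and put $g=(\chi\mu)*h^{-d}\varphi(\cdot/h)$. For $h\le1/9$, this is supported in $\Omega_h$. With $dM=\ip{\xi}^{-2m}|\widehat{\chi\mu}|^2d\xi$ and $b=\min(2,2m)>1$,
\[
\|\chi\mu-g\|_{-m}^2+h^{2m}\|g\|_0^2\le C\int\min(1,h\ip{\xi})^b\,dM .
\]
Averaging $1-\cos t\xi_i$ over $t$ gives
\begin{equation}\label{eq:tail}
M(|\xi|>R)\le\sup_{t\le2\sqrt d/R}D_t(\chi\mu).
\end{equation}
Integrate this tail bound, using $b>1$ and \eqref{eq:mult}, and sum over the vertices. For $h>1/9$, take $g=0$.
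\end{proof}

\begin{lemma}[Edges]\label{le:edge}
Let $(\mu,w)$ be an $\Omega$-pair and $\epsilon>0$. The union of the faces of codimension at least two has a neighborhood $O$ such that $[\chi\mu]\le\epsilon$ for all $\chi\in C_c^\infty(O)$ with $|\chi|\le1$.
\end{lemma}

\begin{proof}
\emph{Step 1: Reduction to a vertex.} We claim that for a $U_k$-pair with $k\ge2$, and $\chi\in C_c^\infty(\R^k)$,
\begin{equation}\label{eq:spine}
[\chi(x_1/\tau,\dots,x_k/\tau)\mu]\to0\qquad(\tau\to0).
\end{equation}
With a cutoff and \eqref{eq:mult}, this gives the required neighborhood for any compact subset of an open face of codimension $k$. The property passes to finite unions by a partition of unity. Treat the vertices first, then the parts of the edges outside their neighborhoods, and so on. This proves the lemma from the claim.

If $k<d$, take the Fourier transform in the last $d-k$ variables. For almost every frequency $\xi''$, the real and imaginary parts are orthant pairs in $\R^k$, with $\kappa^2$ replaced by $\kappa^2+|\xi''|^2$. By \eqref{eq:flux}, $[\cdot]^2$ is the integral over $\xi''$ of its values for these pairs. Dominated convergence, justified by \eqref{eq:mult}, reduces the claim to $k=d$. By \eqref{eq:mult}, \eqref{eq:flux} and density, we may also assume that $f$ is a Schwartz function. Note that now $m>1$.

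\emph{Step 2: Extra decay in two quadrants.} Put $dM=\ip{\xi}^{2m}|\widehat w|^2d\xi$, so that $\Psi(y)=2\int(1-\cos y\cdot\xi)\,dM$. On $U_d$, \eqref{eq:trans} shows that $\Psi(y)=2\ip{f-f(\cdot-y),w}$, which is smooth in $y$. Hence
\[
\Psi(te_1)+\Psi(te_2)-\Psi(te_1+te_2)=O(\min(t^2,1)).
\]
Integrate against $dt/(t^2+\epsilon^2)$, using
\[
\int_0^\infty\frac{1-\cos ty}{t^2+\epsilon^2}\,dt=\frac\pi{2\epsilon}(1-e^{-\epsilon|y|}).
\]
The right side is subadditive in $y$. Fatou's lemma, as $\epsilon\to0$, therefore gives
\begin{equation}\label{eq:quad}
\int(|\xi_1|+|\xi_2|-|\xi_1+\xi_2|)\,dM<\infty .
\end{equation}

As in \eqref{eq:tail}, we also have $M(|\xi|>R)\le C/R$. Next let $y=(R,\dots,R)$, and let $N\ge m+1$ be an integer. On $\{|x|\le R\}$, $w$ equals its $N$th difference with step $y$, up to sign. By Plancherel's theorem,
\begin{equation}\label{eq:growth}
\int_{|x|\le R}w^2\le C|y|^{2m}\Psi(y)\le CR^{2m+1}.
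\end{equation}

\emph{Step 3: Rescaling.} For $\tau\le1$, put $A_\tau=(\tau^2\kappa^2-\Delta)^m$ and
\[
w_\tau=\tau^{(d-1)/2-m}w(\tau\cdot),\qquad(\mu_\tau,f_\tau)=\tau^{(d-1)/2+m}(\mu,f)(\tau\cdot).
\]
Then $\mu_\tau+A_\tau w_\tau=f_\tau$, which tends to zero in $L_2$. The bound \eqref{eq:growth} holds for $w_\tau$ with the same constant. The measure $dM_\tau=(\tau^2\kappa^2+|\xi|^2)^m|\widehat w_\tau|^2d\xi$ satisfies $M_\tau(E)=\tau^{-1}M(E/\tau)$. Thus $M_\tau(|\xi|>R)\le C/R$, and its total mass is at most $C/\tau$.

Write $w_\tau=w'_\tau+w''_\tau$, where $w'_\tau$ is obtained by a smooth, compactly supported Fourier cutoff equal to one on $|\xi|\le1$. The preceding bounds have three consequences, uniformly in $\tau$:
\begin{itemize}
\item $w''_\tau$ is bounded in $H^{m+1/4}$;
\item $A_\tau w'_\tau$ is bounded in $L_2$;
\item all derivatives of $w'_\tau$ are locally bounded.
\end{itemize}
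Hence $\mu_\tau$ is bounded in $H^{-m}$, and $\chi w_\tau$ is bounded in $H^{m+1/4}$.

The symbol of $A_\tau$ has gradient at most $C\ip{\xi}^{2m-1}$, so $[A_\tau,\chi]:H^m\to H^{1-m}$ is uniformly bounded. It follows that
\[
F_\tau:=\chi\mu_\tau+A_\tau(\chi w_\tau)=\chi f_\tau+A_\tau(\chi w'_\tau)-\chi A_\tau w'_\tau+[A_\tau,\chi]w''_\tau
\]
is bounded in $H^{1-m}$.

\emph{Step 4: The limit is zero.} Along any sequence $\tau\to0$, extract limits $\mu_\tau\to\mu_0$, weakly in $H^{-m}$, and $w_\tau\to w_0$, as tempered distributions. By \eqref{eq:quad}, $M_\tau\to0$ on compact subsets of $\{\xi_1\xi_2<0\}$. So $\widehat\mu_0$ vanishes there.

But $\mu_0$ is supported in $\{x_1\ge0\}$. For almost every $\xi'$, the function $\xi_1\mapsto(\ip{\xi'}+i\xi_1)^{-m}\widehat\mu_0(\xi_1,\xi')$ is therefore in the Hardy space. It vanishes on a half-line, so it is zero by the F. and M. Riesz theorem. Thus $\mu_0=0$.

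It follows that $\widehat w_0$ is supported at the origin, so $w_0$ is a polynomial. It vanishes on the orthant and is therefore zero. By Rellich's theorem, $\chi w_\tau\to0$ in $H^m$. Finally, \eqref{eq:flux} and a change of variables give
\[
[\chi(\cdot/\tau)\mu]^2=-2\sum_i\ip{F_\tau,\partial_i(\chi w_\tau)}\to0,
\]
which is \eqref{eq:spine}.
\end{proof}

For the next lemma, put $\alpha=\ip{\xi'}$, and let $A_\pm$ have symbols $(\alpha\pm i\xi_1)^m$. Then $A=A_+A_-$, and $A_\pm:H^s\to H^{s-m}$ are isometries. By the Paley--Wiener theorem, $A_\pm$ and their inverses preserve support in $\{\pm x_1\ge0\}$. For $a\in L_2(\R^{d-1})$, define $\mu_a$ by requiring $A_+^{-1}\mu_a$ to have tangential Fourier transform $\widehat a(\xi')e^{-\alpha x_1}\mathbf 1_{x_1>0}$.

\begin{lemma}[Layers]\label{le:layers}
(i) A layer satisfies $S_a-\mu_a\in H^{1-m}$ and $S_a\in\MM$. Both $\|S_a-S_a(\cdot-te_1)\|_{-m}^2$ and the squared distance from $S_a$ to the distributions supported in $\{x_1\ge t\}$ equal $t\int a^2+o(t)$.

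(ii) Let $(\mu,w)$ be the pair of $\delta\in H^{m+1}$. Then \eqref{eq:Lambda} exists locally in $L_2$, and $\|\Lambda\delta\|_F\le[\mu]$ on each face. For every $\epsilon>0$, there are layers with
\[
\Big[\mu-\sum_FS_{a_F}\Big]\le\epsilon,\qquad \sum_F\|\Lambda\delta-a_F\|_F\le\epsilon .
\]
\end{lemma}

\begin{proof}
(i) The Fourier transform of $\mu_a$ is $(2\pi)^{-1/2}\widehat a(\xi')(\alpha+i\xi_1)^{m-1}$. That of $\rho\Xi$ is smooth, and for $|\xi_1|\ge1$ it equals $(2\pi)^{-1/2}(i\xi_1)^{m-1}$ up to a rapidly decreasing term. The transform of $S_a-\mu_a$ is therefore $O(\alpha^{-N}\ip{\xi_1}^{m-2})$ for every $N$. So $S_a-\mu_a\in H^{1-m}$.

Even reflection of $A_+^{-1}\mu_a$ in $x_1$ lies in $H^1$. Hence $\mu_a$, and also $S_a$, is the first member of a $U_1$-pair. A cutoff gives $S_a\in\MM$.

For $\mu_a$, the two squared quantities in the statement are
\[
\int|\widehat a|^2\,\frac{1-e^{-\alpha t}}{\alpha}\,d\xi'\qquad\text{and}\qquad\int|\widehat a|^2\,\frac{1-e^{-2\alpha t}}{2\alpha}\,d\xi'.
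\]
Both equal $t\int a^2+o(t)$, and the remainder in $H^{1-m}$ does not affect this. Tangential differences contribute $o(t)$ by dominated convergence. Thus $[\mu_a]^2=\int a^2$ for every $a\in L_2$.

(ii) Consider first a $U_1$-pair. Then $g=A_+^{-1}f=A_+^{-1}\mu+A_-w$ lies in $H^1$. The two summands are $L_2$ functions on opposite half-spaces, so
\[
A_+^{-1}\mu=g\mathbf 1_{x_1>0},\qquad A_-w=g\mathbf 1_{x_1<0}.
\]
Let $a=g(0,\cdot)\in H^{1/2}(\R^{d-1})$. The function $A_+^{-1}(\mu-\mu_a)$ is $H^1$ on the half-space and has zero trace. Hence $\mu-\mu_a\in H^{1-m}$.

With a tilde for the tangential transform,
\[
\widetilde w(-t,\xi')=\frac1{\Gamma(m)}\int_0^ty^{m-1}e^{-\alpha y}\,\widetilde g(y-t,\xi')\,dy .
\]
Since $x_1\mapsto g(x_1,\cdot)$ is continuous in $L_2$, we get $\Gamma(m+1)t^{-m}w(-t,\cdot)\to a$ in $L_2$.

For the cube, apply this to $(\chi_F\mu,\chi_Fw)$, where $0\le\chi_F\le1$ is compactly supported where $\Omega$ agrees with the half-space of $F$. This proves the existence of $\Lambda\delta$, and gives
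\[
[\chi_F\mu-\mu_{\chi_F\Lambda\delta}]=0,\qquad\|\chi_F\Lambda\delta\|_F=[\chi_F\mu]\le[\mu].
\]
Letting $\chi_F$ increase proves the bound on $\Lambda\delta$.

Now take a partition of unity $\chi_0+\sum_F\chi_F=1$ near $\partial\Omega$, with $\chi_0$ supported in a small neighborhood from Lemma \ref{le:edge}. Both $[\chi_0\mu]$ and $\|\chi_0\Lambda\delta\|_{\partial\Omega}$ can be made arbitrarily small. The rest of $\mu$ is $\chi\mu$, with $\chi$ supported in the interior of $\Omega$. It lies in $H^{1-m}$ because $\chi w=0$. Finally, approximate each $\chi_F\Lambda\delta$ in $L_2$ by a test function $a_F$, and use (i).
\end{proof}

\begin{lemma}[Random design]\label{le:random}
For all $n\ge1$, $\lambda\in[0,1]$ and nonrandom $\mu\in H^{-m}$,
\[
\E\|G\mu\|_\Omega^2\le Ch^{2m}J_h(\mu)^2 .
\]
\end{lemma}

\begin{proof}
Write $r=G\mu$. The difficulty is that $r$ might concentrate in the largest gaps of the design. We exclude this by redrawing the points near each gap.

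\emph{Step 1: A random partition.} Let $\ell_0$ be the smallest dyadic length that is at least $h$. A cube of side $\ell=2^j\ell_0$ has level $j$. Call it \emph{full} if each of its cells holds at least the fraction $\vartheta_j=\frac12-\frac142^{-j/4}$ of its expected number of points. A cube is filled if it is full, or if all its $2^d$ children are full.

The cube $\Omega$ fails to be full with probability at most $Ce^{-cn}\le Ch^{4m}$. This event is harmless, since always $\|r\|_0^2\le Cq(r)\le Ch^{-2m}J_h(\mu)^2$. Otherwise, start from $\Omega$ and split a cube of positive level whenever all its children are full. This gives a partition $\mathcal P$ into full cubes.

For $Q$ of level $j\ge1$, let $E_Q$ be the event that $Q$ is full and some child is not. Then $Q\in\mathcal P$ implies $E_Q$. Let $\mathcal F_Q$ record the points outside $Q$, and hence the number $N_Q$ inside. Given $\mathcal F_Q$, the points inside are independent and uniform.

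The event $E_Q$ requires $N_Q\ge\vartheta_jn\ell^d$. We have $n\ell^d\ge2^{jd}$ and $\vartheta_j-\vartheta_{j-1}\ge c2^{-j/4}$. So on $\{N_Q\ge\vartheta_jn\ell^d\}$, Chernoff's bound gives
\begin{equation}\label{eq:rare}
\mathbb P(\text{some child is not full}\mid\mathcal F_Q)\le p_j:=C\exp(-c2^{j/2}).
\end{equation}

\emph{Step 2: The total energy.} For $g\in L_2(\Omega)$, \eqref{eq:local} and the Cauchy--Schwarz inequality give
\[
\ip{g,v}^2\le C\Big(\sum_{Q\in\mathcal P}2^{j}\ell^{2m}\|g\|_Q^2\Big)\Big(\sum_{Q\in\mathcal P}2^{-j}q_Q(v)\Big),
\]
where $j$ and $\ell$ refer to $Q$. The second factor is at most $Cq(v)$. By \eqref{eq:rare}, the first has expectation at most $Ch^{2m}\|g\|_0^2$. Since $q(r)=\sup_v\ip{\mu,v}^2/q(v)$, we conclude that $\E q(r)\le CJ_h(\mu)^2$.

Define local dual norms and local energies by
\[
\|\phi\|_{*,Q}=\sup\{\ip{\phi,\psi}:\supp\psi\subset Q^*,\ \|\psi\|_m\le1\},\qquad e_Q=q_Q(r)+\|\mu-Ar\|_{*,Q}^2 .
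\]
The dual form of \eqref{eq:overlap} is $\sum_Q\|\phi\|_{*,Q}^2\le CJ_\ell(\phi)^2$. Therefore
\begin{equation}\label{eq:sume}
\E\sum_{Q\text{ of level }j}e_Q\le C2^{2mj}J_h(\mu)^2 .
\end{equation}

\emph{Step 3: Changing the design inside a cube.} Consider a second design, marked by primes, that agrees with the first outside $Q$. Suppose that $Q$ is filled for both. Put $\phi'=\mu-Ar'$ and $v=r-(1-\chi_Q)r'$.

The penalty part of $q((1-\chi_Q)r',v)$ involves only points outside $Q$, and so equals $\ip{\phi',(1-\chi_Q)v}$. When $\lambda=0$, $v$ vanishes on the first design and this term is zero. In either case,
\[
q(v)=\ip{\phi',\chi_Qv}+\ip{A(\chi_Qr'),v}\le C(e_Q')^{1/2}q(v)^{1/2},
\]
by \eqref{eq:local} for the two designs. Since $v=r$ on $Q$,
\begin{equation}\label{eq:swap}
\|r\|_Q^2\le C\ell^{2m}e'_Q .
\end{equation}

\emph{Step 4: Putting it together.} Suppose $p_j\le1/2$ and $N_Q\ge\vartheta_jn\ell^d$. By \eqref{eq:rare}, $Q$ is filled with conditional probability at least $1/2$. Hence some filled configuration with the same outside points has $e_Q'\le2\E(e_Q\mid\mathcal F_Q)$. Using it in \eqref{eq:swap}, and applying \eqref{eq:rare} again, we get
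\[
\E\{\mathbf 1_{E_Q}\|r\|_Q^2\}\le Cp_j\ell^{2m}\,\E e_Q .
\]
By \eqref{eq:sume}, the sum over all such cubes and levels is at most $Ch^{2m}J_h(\mu)^2$. Only a bounded number of low levels remain, including level zero. They contribute at most $Ch^{2m}\E q(r)$ by \eqref{eq:local}.
\end{proof}

\begin{lemma}[Locality]\label{le:local}
Fix $\mu\in\MM$ and a cutoff $\chi$, and let $\Phi$ be a similarity with ratio $s\in[1/2,1]$. Consider a second problem with weight $\omega'=s^{d-2m}\omega$ and any fixed $\kappa'>0$. Suppose that its design points in $\Phi(\supp\chi)$ are exactly the images of the first problem's points in $\supp\chi$. If both problems satisfy \eqref{eq:P} with the same $\ell\le1$, then
\[
\|G\mu\|_\Omega\le C\ell^{m+1/2},\qquad\big\|G'\{s^{-m}(\chi\mu)\circ\Phi^{-1}\}-s^m(\chi G\mu)\circ\Phi^{-1}\big\|_\Omega\le C\ell^{m+1}.
\]
\end{lemma}

\begin{proof}
Let $r=G\mu$. By \eqref{eq:P} and Lemma \ref{le:smooth}, $q(r)\le CJ_\ell(\mu)^2\le C\ell$. This gives the first bound.

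Let $f_1\in H^{1-m}$ have $\Omega$-pair $(\mu_1,w_1)$. Then $\ip{Aw_1,r}=q(r,w_1)=\ip{\mu,w_1}=0$, so
\[
|\ip{f_1,r}|=|\ip{\mu_1,r}|\le CJ_\ell(\mu_1)q(r)^{1/2}\le C\ell\|f_1\|_{1-m}.
\]
Hence $\|r\|_{m-1}\le C\ell$.

The distribution $\phi=\mu-Ar$ is a combination of point masses on the design, with coefficients $\omega r(X_i)$ when $\lambda>0$. Put $\widetilde A=(s^2\kappa'^2-\Delta)^m$ and $\widetilde r=s^m(\chi r)\circ\Phi^{-1}$. Then
\[
A'\widetilde r+s^{-m}(\chi\phi)\circ\Phi^{-1}=s^{-m}\{\chi\mu+(\widetilde A\chi-\chi A)r\}\circ\Phi^{-1}.
\]
When $\lambda>0$, the second term on the left places mass $\omega'\widetilde r(X_i')$ at each point of the second design. When $\lambda=0$, it consists of point masses on that design, and $\widetilde r$ vanishes there. In either case, $\widetilde r$ is $G'$ applied to the right side.

The operator $\widetilde A\chi-\chi A$ has order $2m-1$, so the last term on the right has $H^{-m}$ norm $O(\ell)$. By \eqref{eq:P}, $G':H^{-m}\to L_2(\Omega)$ has norm $O(\ell^m)$. This gives the second bound.
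\end{proof}

\end{document}
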